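# Optimal Number of Attention Heads for In-Context Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head predicts the label of a query by averaging the labels in its context. We determine how the accuracy of one attention layer depends on the number $H$ of its heads, when the attention scores are computed from the covariates. For $\beta$-Hölder functions on the $d$-dimensional sphere and $n$ examples, the minimax mean squared error is of order $n^{-2s/(2s+d)}$ with $s=\min\{\beta,2H\}$, even if arbitrary networks compute the queries and process the outputs. Thus $\lceil\beta/2\rceil$ heads are necessary and sufficient for the optimal nonparametric rate, in every dimension.

## 1 Introduction

An attention head compares a query with the tokens in its context and returns their softmax-weighted average. When the tokens are covariate–label pairs, this operation is a regression method. It requires no parameter update for a new task. Also, for normalized covariates, its temperature acts as a bandwidth, so that one head can compute a Nadaraya–Watson (NW) estimator.

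These properties are central to the theory of in-context nonparametric regression. Collins et al. (2024) relate the temperature of a trained head to the Lipschitz constant of the tasks, and Shen et al. (2025) use the NW estimator to treat Hölder exponents $\beta\le1$ on manifolds. Higher smoothness has been reached with larger architectures. Kim et al. (2024) place a deep feature map before a linear attention layer. Ching et al. (2026) attain the minimax rate with $\Theta(\log n)$ parameters by approximating local polynomial estimators, and Anato et al. (2026) obtain nearly minimax adaptive rates for softmax transformers.

However, these constructions do not tell us how many heads the task requires. For instance, the construction of Hsu et al. (2026) uses a number of heads growing with $n$, while their experiments show similar scaling with a fixed number. Comparisons between one and several heads are available for linear regression (Chen et al., 2024; Cui et al., 2024; He et al., 2025), where the gain is a multiplicative factor in the error. To our knowledge, no lower bound on the number of heads is known for smooth regression, nor is it known whether a powerful network after the attention layer can replace a missing head. This paper answers both questions for one attention layer.

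In Section 2.1, we formulate the problem. In Section 2.2, we show that $H$ heads with a linear readout exploit smoothness up to $2H$. Section 2.3 gives the main result: no choice of queries and no readout exploits more. This bound has no restriction on the magnitude of the weights or on numerical precision. In Section 2.4, we combine the two bounds and find that each additional head improves the exponent of the rate until $H=\lceil\beta/2\rceil$. Section 3 discusses the proof and the scope of the model, and Section 4 concludes. The appendices contain the remaining proofs.

## 2 Optimal Number of Heads for One-Layer Attention

### 2.1 Basic Setting

Let $\mathbb S\subset\mathbb R^{d+1}$ be the unit sphere, $d\ge1$, and let $\lambda$ be its uniform probability measure. For $\beta>0$, let $\|f\|_\beta$ be the infimum of all $L$ with the following property: $f$ extends to a function on $\mathbb R^{d+1}$ whose derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $L$, and whose $k$-th derivatives are $(\beta-k)$-Hölder with constant $L$.

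The covariates $X_1,\dots,X_n$ and the query $X$ are independent with density $p$ relative to $\lambda$. The labels are $Y_i=f(X_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. For fixed $L>0$ and $L'\ge1$, the unknown pair $(f,p)$ satisfies

$$\|f\|_\beta\le L,\qquad 1/L'\le p\le L',\qquad \|p\|_{\beta-1}\le L'\ \text{ if }\beta>1. \tag{1}$$

**Definition 1.** An *$H$-head predictor* has the form

$$\hat Y=\Psi(X,o_1,\dots,o_H),\qquad o_h=\frac{\sum_{i=1}^n e^{\langle a_h(X),X_i\rangle}\,(X_i,Y_i)}{\sum_{i=1}^n e^{\langle a_h(X),X_i\rangle}}. \tag{2}$$

The query maps $a_h:\mathbb S\to\mathbb R^{d+1}$ and the readout $\Psi$ are arbitrary measurable functions, and may depend on $n$.

Ordinary dot-product attention corresponds to $a_h(X)=W_{K,h}^\top W_{Q,h}X$. The value and output matrices, the residual connection, and any subsequent feed-forward network are absorbed in $\Psi$. As is common in analyses of in-context regression, the labels enter the values but not the keys.

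**Problem 1.** Determine the order in $n$ of the minimax mean squared error (MSE)

$$R_{n,H}=\inf_{\hat Y}\ \sup_{(f,p)}\ \mathrm E\big[(\hat Y-f(X))^2\big],$$

where $\hat Y$ ranges over $H$-head predictors and $(f,p)$ over (1).

The constants in the theorems depend only on $d,H,\beta,L,L',\sigma$.

### 2.2 Rate Attained by Isotropic Heads

We call a head *isotropic* if $a_h(X)=\kappa X$ for a scalar $\kappa>0$. The last coordinate of its output is then an NW estimator, denoted by $\hat f_\kappa(X)$, with bandwidth $\kappa^{-1/2}$. Several such estimators can be combined by the generalized jackknife of Schucany and Sommers (1977).

**Theorem 1.** *Let $s=\min\{\beta,2H\}$ and $\kappa=n^{2/(2s+d)}$. The $H$-head predictor*

$$\hat Y=\sum_{h=1}^H(-1)^{h-1}\binom Hh\hat f_{\kappa/h}(X) \tag{3}$$

*has MSE at most $Cn^{-2s/(2s+d)}$, uniformly over (1).*

The proof is in Appendix A. The predictor (3) uses no feed-forward network. It is specified by $2H$ scalars, and its output weights do not depend on $n$.

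### 2.3 Lower Bound for General Heads

General heads may point away from the query, have unrelated temperatures, or nearly coincide. The next theorem shows that none of these freedoms improves the rate.

**Theorem 2.** *Let $p\equiv1$ and $\beta>0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every $H$-head predictor satisfies*

$$\sup_{\|f\|_\beta\le L}\mathrm E\big[(\hat Y-f(X))^2\big]\ge c\,n^{-4H/(4H+d)}.$$

*This remains true if $\Psi$ also receives $X_1,\dots,X_n$.*

The reason is that any $H$ heads overlook some smooth function that is not small at the query.

**Proposition 1.** *Let $m\ge1$ be an integer, $r=n^{-1/(4H+d)}$, and $X_1,\dots,X_n$ be independent with law $\lambda$. There are $c>0$ and $n_0$, depending only on $d,H,m$, with the following property. For $n\ge n_0$, $x\in\mathbb S$, and $a_1,\dots,a_H\in\mathbb R^{d+1}$, some smooth nonrandom function $g$ satisfies*

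$$\|g\|_m\le1,\qquad g(x)\ge cr^{2H},\qquad \Pr\big(|\Pi\boldsymbol g|\le1\big)\ge\tfrac34 .$$

*Here $\boldsymbol g=(g(X_i))_{i\le n}$, and $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto the span of the $H$ vectors $(e^{\langle a_h,X_i\rangle})_{i\le n}$.*

Appendices B and C prove Proposition 1. Since $g$ depends on $x$, we use a prior to pass to a random query.

*Proof of Theorem 2.* Let $\{\phi_{lk}\}$ be an orthonormal basis of spherical harmonics, with $l$ the degree. Put $F=\tau\sum_{l,k}(1+l)^{-m}\xi_{lk}\phi_{lk}$ with independent standard normal $\xi_{lk}$. Both $\|\phi_{lk}\|_\beta$ and the number of harmonics of degree $l$ grow polynomially in $l$. We can thus fix a large even $m$ and a small $\tau$ such that $\Pr(\|F\|_\beta\le L)\ge15/16$.

The Cameron–Martin norm of a smooth $g$ is a Sobolev norm of order $m$, and is at most $C\|g\|_m$. Hence there is $\delta\in(0,\sigma/4]$ such that the laws of $F$ and $F+\delta g$ are within $1/8$ in total variation whenever $\|g\|_m\le1$.

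Condition on $X=x$, and take $g$ from Proposition 1 with $a_h=a_h(x)$. Given the covariates, $\hat Y$ depends on the labels only through $\Pi(Y_1,\dots,Y_n)^\top$. The laws of $\hat Y$ under $f$ and $f+\delta g$ are therefore within $1/4+\delta/\sigma\le1/2$ in total variation. For

$$e_x(f)=\Pr\nolimits_f\big(|\hat Y-f(x)|\ge\delta cr^{2H}/2\ \big|\ X=x\big),$$

this gives $e_x(f)+e_x(f+\delta g)\ge1/2$. Consequently $\mathrm E[e_x(F)]\ge3/16$, and $\mathrm E[e_x(F)\mathbb 1_{\|F\|_\beta\le L}]\ge1/8$. Integrating over $x$, we find an $f$ with $\|f\|_\beta\le L$ whose MSE is at least $(\delta cr^{2H})^2/32$. ∎

### 2.4 Comparison between Different Numbers of Heads

No estimator has worst-case integrated MSE of smaller order than $n^{-2\beta/(2\beta+d)}$ over a $\beta$-Hölder ball in dimension $d$ (Stone, 1982). The same bound holds on $\mathbb S$, by supporting the hypotheses in one chart. Together with Theorems 1 and 2, this solves Problem 1.

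**Corollary 1.** *For every $d\ge1$, $H\ge1$, and $\beta>0$,*

$$R_{n,H}\asymp n^{-2s/(2s+d)},\qquad s=\min\{\beta,2H\}.$$

*In particular, $H$-head predictors attain the unrestricted minimax rate if and only if $H\ge\lceil\beta/2\rceil$.*

If $\beta>2H$, then $H+1$ heads with a linear readout outperform $H$ heads with any readout by a power of $n$. In that range, $H$ heads need a context of length $\Theta(\varepsilon^{-1-d/(4H)})$ to reach MSE $\varepsilon$, however large $\beta$ is.

## 3 Additional Discussion

### 3.1 Origin of the Exponent $2H$

For isotropic heads, the exponent has a simple explanation. A linear combination of their weights is $\sum_hc_he^{\kappa_hu}$ with $u=\langle X,X_i\rangle$, which has at most $H-1$ sign changes. A radial kernel of even order $q$ needs at least $q/2-1$ sign changes along a ray; see Gasser et al. (1985) for $d=1$ and Yamasaki and Tanaka (2023) for general $d$. This suggests the limit $q\le2H$.

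That count does not prove Theorem 2. Off-center heads give non-radial kernels, and large output weights can amplify both the curvature of the sphere and the tails of very sharp heads. Our proof handles nearly coincident heads by counting nodal domains of a planar potential (Lemmas B.2 and B.4). It handles heads at different scales by an induction similar to the coarse-graining of Heinrich and Kahn (2018) for finite mixtures. Very sharp heads are replaced with point masses.

### 3.2 Scope of the Model

Theorem 2 concerns one attention layer acting on the tokens $(X_i,Y_i)$. It does not cover label-dependent keys, nonlinear preprocessing of the context tokens, or several attention layers. Theorem 1 uses the smoothness of $p$ in (1), which local polynomial methods do not need. Also, we study the best predictor that the architecture can represent and do not analyze pretraining. The lower bound holds for every way of training the model (2).

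## 4 Conclusion

We have determined the minimax rate of one softmax attention layer for every number of heads, dimension, and Hölder exponent. Each head accounts for exactly two orders of smoothness, and the main contribution, Theorem 2, shows that neither the query maps nor the readout can increase this amount. The corresponding trade-off between heads and depth, and the effect of label-dependent keys, remain open.

## Appendix A. Proof of Theorem 1

Fix $x\in\mathbb S$, and let $k_\kappa(z)\propto e^{\kappa\langle x,z\rangle}$ be a probability density relative to $\lambda$. Under this density, $u=1-\langle x,z\rangle=|z-x|^2/2$ has density proportional to $e^{-\kappa u}\{u(2-u)\}^{d/2-1}$ on $[0,2]$. Hence, for $\kappa\ge1/H$, we have $k_\kappa\le C\kappa^{d/2}$ and $\int|z-x|^tk_\kappa\,d\lambda=O(\kappa^{-t/2})$ for each $t>0$.

The average of a polynomial over the orthogonal maps fixing $x$ is a polynomial in $u$. By Watson's lemma, its integral against $k_\kappa$ has an asymptotic expansion in integer powers of $1/\kappa$, whose constant term is its value at $x$.

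Put $N=\int k_\kappa\{f-f(x)\}p\,d\lambda$ and $D=\int k_\kappa p\,d\lambda\ge1/L'$. By Taylor's theorem, $\{f(z)-f(x)\}p(z)$ equals a polynomial vanishing at $x$ plus $O(|z-x|^s)$. Thus

$$N=\sum_{1\le j<s/2}N_j\kappa^{-j}+O(\kappa^{-s/2}).$$

If $s\le2$, the sum is empty. If $s>2$, then $N=O(1/\kappa)$, and $D$ has a similar expansion with constant term $p(x)$ and remainder $O(\kappa^{-(s-1)/2})$. In both cases,

$$f_\kappa(x):=f(x)+\frac ND=f(x)+\sum_{1\le j<s/2}B_j\kappa^{-j}+O(\kappa^{-s/2}), \tag{A.1}$$

uniformly in $x,f,p$, with coefficients $B_j$ independent of $\kappa$. The weights $c_h=(-1)^{h-1}\binom Hh$ satisfy $\sum_hc_h=1$ and $\sum_hc_hh^j=0$ for $1\le j<H$. Since $s/2\le H$, (A.1) gives $\sum_hc_hf_{\kappa/h}(x)=f(x)+O(\kappa^{-s/2})$.

Next,

$$\hat f_\kappa(x)-f_\kappa(x)=\frac{n^{-1}\sum_ik_\kappa(X_i)\{Y_i-f_\kappa(x)\}}{n^{-1}\sum_ik_\kappa(X_i)}.$$

The numerator has mean zero, the denominator has mean $D$, and both have variance $O(\kappa^{d/2}/n)$. The denominator is below $D/2$ with probability $O(\kappa^{d/2}/n)$. Given any covariates, the second moment of the left side is at most $4L^2+\sigma^2$. Its unconditional second moment is therefore $O(\kappa^{d/2}/n)$. The MSE of (3) is thus $O(\kappa^{-s}+\kappa^{d/2}/n)$, as required. ∎

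## Appendix B. Theories on Sums of Heads

### B.1 Bounds on the Number of Sign Changes

A real function on $\mathbb R$ has *at most $N$ sign changes* if it does not take nonzero values of alternating signs at any $N+2$ increasing points. This property passes to pointwise limits. For bounded integrable functions, it is also preserved by convolution with a Gaussian density (Karlin, 1968).

**Definition B.1.** A *Gaussian sum of weight $k$* is a distribution on $\mathbb R^d$ of the form

$$T=\sum_{j=1}^JP_j(\partial)\,\mathcal N(y_j,V_jI),\qquad J\ge1,\qquad \sum_{j=1}^J(\deg P_j+2)\le2k .$$

The $P_j$ are nonzero real polynomials, and the *nodes* $(y_j,V_j)\in\mathbb R^d\times[0,\infty)$ are distinct. Variance zero means a point mass.

The next lemma extends the heat-flow argument of Kalai et al. (2010) to polynomial coefficients.

**Lemma B.1.** *A Gaussian sum of weight $k$ has a nonzero moment of order at most $2k-2$.*

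*Proof.* First let $d=1$ and all $V_j>0$. We show by induction on $J$ that $T$ has at most $\sum_j(k_j+2)-2$ sign changes, where $k_j=\deg P_j$. With $V=\min_jV_j$, write

$$T=\Big(T_0+\sum_{j:V_j=V}P_j(\partial)\delta_{y_j}\Big)*\mathcal N(0,V).$$

Here $T_0$ is zero or is a Gaussian sum with fewer terms and positive variances.

Replace each $P_j(\partial)\delta_{y_j}$ with a step function that has $k_j+1$ equal steps on an interval of length $\varepsilon$ around $y_j$, and has the same moments up to order $k_j$. Its $L^1$ norm is $O(\varepsilon^{-k_j})$, so Taylor's theorem shows that its action on a smooth function converges to that of $P_j(\partial)\delta_{y_j}$. Set $T_0$ to zero on these intervals. Each inserted step function adds at most $k_j+2$ sign changes. If $T_0=0$, the total is at most $\sum_j(k_j+1)-1$. Convolving and letting $\varepsilon\to0$ completes the induction.

In general, the moment generating function of $T$ is

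$$M(\xi)=\sum_jP_j(-\xi)\,e^{\langle y_j,\xi\rangle+V_j|\xi|^2/2}.$$

Choose a unit vector $e$ such that the pairs $(\langle y_j,e\rangle,V_j)$ are distinct and no $P_j(te)$ vanishes identically. Then $e^{t^2/2}M(te)$ is the moment generating function of a univariate Gaussian sum $T_1$ with positive variances. Its terms have different growth rates, so $T_1\ne0$.

Since $T_1$ has at most $2k-2$ sign changes, some nonzero polynomial $Q$ of degree at most $2k-2$ satisfies $QT_1\ge0$. Thus $\int QT_1>0$, and $M(te)$ vanishes at zero to order at most $2k-2$. ∎

On the sphere, we need a counterpart of this count for a different kernel. For $\xi>0$, let

$$\Phi(\xi,\eta)=\int_{\mathbb R}e^{-\xi\cosh t+\mathrm i\eta\sinh t}\cosh t\,dt=-2\,\partial_\xi K_0\big(\sqrt{\xi^2+\eta^2}\big),$$

where $K_0$ is the modified Bessel function. Recall that $G(\zeta)=K_0(|\zeta|)$ solves $\Delta G=G$ on $\mathbb R^2\setminus\{0\}$, tends to $+\infty$ at zero, and vanishes at infinity.

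**Lemma B.2.** *For $\xi_h>0$ and real $c_h,\eta_h$, the function $\varphi(\eta)=\sum_{h=1}^kc_h\Phi(\xi_h,\eta-\eta_h)$ has at most $2k-2$ sign changes.*

*Proof.* We may assume that the points $(\xi_h,\eta_h)$ are distinct and that all $c_h\neq0$. On the half-plane $\xi>0$, define

$$U(\xi,\eta)=\sum_hc_h\{G(\xi-\xi_h,\eta-\eta_h)-G(\xi+\xi_h,\eta-\eta_h)\},$$

with values $\pm\infty$ at the $k$ poles. It vanishes on the boundary and at infinity, and $\partial_\xi U(0,\eta)=\varphi(\eta)$.

Every component of $\{U\ne0\}$ contains a pole. Otherwise $U$ would have a positive maximum or a negative minimum in it, contradicting $\Delta U=U$. There are therefore at most $k$ components.

Suppose that $\varphi$ alternates in sign at $\eta^0<\dots<\eta^N$. A short horizontal segment from $(0,\eta^i)$ enters a component $D_i$, and $D_i\ne D_{i+1}$. Two disjoint paths in a half-plane cannot have interlacing endpoints on its boundary. Hence $D_0,\dots,D_N$ has no subsequence $D,D',D,D'$ with $D\ne D'$. A word in $k$ letters with these two properties has length at most $2k-1$ (Davenport and Schinzel, 1965). ∎

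### B.2 Limits of Nearly Coincident Heads

The following inequality is of the type studied by Fefferman and Narasimhan (1995). We include a proof.

**Lemma B.3.** *Let $F(y,\omega)$ be entire on $\mathbb C^d\times\mathbb C^N$. For each $R\ge1$, there is $C$ such that, for all $|\omega|\le R$,*

$$\max_{y\in\mathbb C^d,\,|y|\le R}|F(y,\omega)|\le C\max_{y\in\mathbb R^d,\,|y|\le1}|F(y,\omega)|.$$

*Proof.* Denote the left and right maxima by $M(\omega)$ and $M_0(\omega)$. Both are subanalytic functions. If no $C$ exists, the bounded subanalytic set

$$\{(\omega,\varepsilon):|\omega|\le R,\ 0<\varepsilon<1,\ M_0(\omega)<\varepsilon M(\omega)\}$$

has a limit point with $\varepsilon=0$. The curve selection lemma (Hironaka, 1973) gives a real-analytic arc $(\omega(t),\varepsilon(t))$ that starts at this point and lies in the set for small $t>0$. Write $F(y,\omega(t))=t^j\tilde F(y,t)$, with $\tilde F$ holomorphic and $\tilde F(\cdot,0)\not\equiv0$. A nonzero entire function cannot vanish on the real unit ball. Thus $M_0/M$ has a positive limit along the arc, a contradiction. ∎

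For $\mu\in\mathbb S$, identify $\mu^\perp$ with $\mathbb R^d$ and let $\operatorname{Exp}_\mu(y)=\mu\cos|y|+y\sin|y|/|y|$. For $\rho\in(0,1]$ and $e\in\mathbb R^{d+1}$, put

$$|e|_{\mu,\rho}=\rho\,|e-\langle e,\mu\rangle\mu|+\rho^2|\langle e,\mu\rangle|,\qquad S_\rho(t)=\frac{\sin\rho t}\rho,\qquad C_\rho(t)=\frac{1-\cos\rho t}{\rho^2}.$$

We will use the bounds $2t^2/\pi^2\le C_\rho(t)\le t^2/2$ for $|t|\le\pi/\rho$.

**Lemma B.4.** *Fix $k$. Consider a sequence of functions with real parameters,*

$$v(y)=\sum_{h=1}^kc_h\exp\langle e_h,\operatorname{Exp}_\mu(\rho y)\rangle,\qquad \max_{|y|\le1}|v(y)|=1,$$

*along which $\theta=\max_h|e_h|_{\mu,\rho}$ is bounded.*

*(a) There is $C$ such that $|v(y)|\le\exp\{C(1+|y|+\theta|y|^2)\}$ on $\mathbb R^d$.*

*(b) A subsequence converges locally uniformly to a nonzero real-analytic function.*

*(c) If $\theta\to0$ and $\rho\to0$, this limit is a polynomial of degree at most $2k-2$.*

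*Proof.* After constants are absorbed into $c_h$, the $h$-th exponent is

$$\langle b_h,y/|y|\rangle S_\rho(|y|)-\tau_hC_\rho(|y|),\qquad |b_h|+|\tau_h|\le\theta .$$

It extends to an entire function of $(y,b_h,\tau_h,\rho)$. Since $v$ is linear in $(c_h)$, Lemma B.3 applies without a bound on these coefficients. Thus $v$ is uniformly bounded on compact subsets of $\mathbb C^d$, and Montel's theorem gives (b).

For (a) and (c), restrict $v$ to a line through zero, and write

$$v(t)=\sum_hc_he^{E_h(t)},\qquad E_h=b_hS_\rho-\tau_hC_\rho ,$$

now with scalar $b_h$. For $t_0\in\mathbb C$ and $\delta>0$,

$$E_h(t_0+\delta t)=E_h(t_0)+\delta E_h'(t_0)S_{\rho\delta}(t)+\delta^2E_h''(t_0)C_{\rho\delta}(t).$$

Lemma B.3 therefore gives a constant $C_0\ge1$, depending only on $k$, such that

$$\max_{|t-t_0|\le2\delta}|v(t)|\le C_0\max_{t-t_0\in[-\delta,\delta]}|v(t)| \tag{B.1}$$

whenever $\rho\delta$, $\delta|E_h'(t_0)|$, and $\delta^2|E_h''(t_0)|$ are at most one for all $h$.

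For $t\ge0$, the radius $\delta=1/D(t)$ is admissible in (B.1) with

$$D(t)=\begin{cases}1+\theta(1+t),&t_0=\pm t,\\ 1+\theta(\cosh\rho t+\rho^{-1}\sinh\rho t),&t_0=\pm\mathrm it.\end{cases}$$

Apply (B.1) successively along $t_{j+1}=t_j+1/D(t_j)$, starting from zero. Since $D$ is nondecreasing, at most $1+\int_0^tD$ applications reach $t$. This proves (a). Put $Q(t)=(\cosh\rho t-1)/\rho^2\ge t^2/2$. Since $\rho^{-1}\sinh\rho|t|\le|t|+Q(t)$, the same argument gives

$$|v(\mathrm it)|\le\exp\{C(1+|t|+\theta Q(t))\},\qquad t\in\mathbb R. \tag{B.2}$$

Now let $\theta,\rho\to0$, and let $P$ be the limit on the chosen line. At $t_0=0$, (B.1) eventually holds for each fixed $\delta$. Thus $P$ has polynomial growth and is a polynomial. Suppose that it is nonzero, with degree $N$. For fixed $V>0$, define

$$\varphi(\eta)=\int_{\mathbb R}\exp\Big\{-VQ(t)+\mathrm i\eta\frac{\sinh\rho t}\rho\Big\}\,v(-\mathrm it)\cosh\rho t\,dt .$$

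Once $\theta<V$, direct substitution gives

$$\varphi(\eta)=\sum_h\frac{c_h}\rho\,e^{(V-\tau_h)/\rho^2}\,\Phi\Big(\frac{V-\tau_h}{\rho^2},\frac{\eta-b_h}\rho\Big).$$

By Lemma B.2, $\varphi$ has at most $2k-2$ sign changes. By (B.2) and dominated convergence, it converges pointwise to $\sqrt{2\pi/V}\,P(-\partial_\eta)e^{-\eta^2/(2V)}$. Set $\eta=\sqrt V\xi$, multiply by $V^{(N+1)/2}$, and let $V\to0$. The result is a nonzero multiple of $\mathrm{He}_N(\xi)e^{-\xi^2/2}$, where the Hermite polynomial $\mathrm{He}_N$ has $N$ sign changes. Hence $N\le2k-2$.

This holds on every line through zero. All homogeneous Taylor components of the limit of degree above $2k-2$ therefore vanish, which proves (c). ∎

## Appendix C. Proof of Proposition 1

By rotation, we may fix $x$. It suffices to prove the following: every sequence of configurations $(a_1,\dots,a_H)$, indexed by $n\to\infty$, has a subsequence with smooth functions $g$ such that

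$$\|g\|_m\le1,\qquad g(x)\gtrsim r^{2H},\qquad |\Pi\boldsymbol g|=O_P(1). \tag{C.1}$$

Indeed, if the proposition failed, there would be a sequence whose best admissible constant $c$ tends to zero. A small constant multiple of $g$ would contradict this.

Below, we pass to subsequences freely and let constants depend on them. Bounds that are uniform over a function space are proved by considering an arbitrary sequence of its elements. The norm $\|\cdot\|_{L^2}$ refers to $\lambda$, and distances on $\mathbb S$ are geodesic.

### Step 1. Classification of the heads

Write $a_h=\kappa_h\mu_h$ with $\kappa_h\ge0$ and $\mu_h\in\mathbb S$. Call $\mu_h$ the *center* and $w_h=\min\{1,\kappa_h^{-1/2}\}$ the *width* of the head. Assume that the centers converge, and that the numbers $\log(1/w_h)/\log n$ converge in $[0,\infty]$. Choose $\gamma\in(1/(d+2),1/d)$ different from these limits, and put $\rho=n^{-\gamma}$.

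For some $c>0$, every head is then either *wide*, with $w_h\ge n^c\rho$, or *narrow*, with $w_h\le n^{-c}\rho$. Let $E_{\mathrm w}$ and $E_{\mathrm n}$ be the spans of the corresponding functions $e^{\langle a_h,\cdot\rangle}$. Note that

$$n\rho^d/\log n\to\infty,\qquad n\rho^{d+2}\le1,\qquad \rho\le r. \tag{C.2}$$

### Step 2. Structure of the wide heads

The heads with bounded $\kappa_h$ form the *global group*. Partition the other wide heads into *local groups* by the relation

$$w_h/w_{h'}\to1,\qquad \operatorname{dist}(\mu_h,\mu_{h'})/w_h\to0 .$$

Let group $j$ have $k_j$ heads and span $E_j$. Choose a representative with parameters $a_j,\mu_j,w_j$, taking $w_j=1$ for the global group.

In a local group, $|a_h-a_j|_{\mu_j,w_j}\to0$. A nonzero $u\in E_j$ is thus, in the coordinates $\operatorname{Exp}_{\mu_j}(w_jy)$, a multiple of $e^{-C_{w_j}(|y|)}v(y)$ with $v$ as in Lemma B.4(c). It follows that

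$$|u(z)|\le C\|u\|_{L^2}\,w_j^{-d/2}\exp\{-c\operatorname{dist}(z,\mu_j)^2/w_j^2\}, \tag{C.3}$$

and that, locally uniformly,

$$w_j^{d/2}\,\frac{u(\operatorname{Exp}_{\mu_j}(w_jy))}{\|u\|_{L^2}}\to P(y)e^{-|y|^2/2},\qquad P\ne0,\quad\deg P\le2k_j-2. \tag{C.4}$$

For the global group, Lemma B.4(b) at scale one gives (C.3). It also gives uniform convergence of $u/\|u\|_{L^2}$ to a nonzero continuous function on $\mathbb S$.

Call two groups *comparable* if their widths have the same order and their centers are within $O(w_j)$ of each other. By (C.3), unit vectors from noncomparable groups are asymptotically orthogonal. For comparable groups, the limits (C.4) in common coordinates are polynomials times distinct Gaussians, and are linearly independent. Consequently, for $u_j\in E_j$,

$$\sum_j\|u_j\|_{L^2}\le C\Big\|\sum_ju_j\Big\|_{L^2}. \tag{C.5}$$

Together with (C.3), this gives

$$\|u\|_\infty^2\le o(\rho^{-d})\,\|u\|_{L^2}^2\qquad\text{uniformly over }u\in E_{\mathrm w}. \tag{C.6}$$

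### Step 3. Localization of the narrow heads

Let $\mathcal C$ be the union of the caps of radius $3\rho$ around the narrow centers. We show that, for large $n$ and all $u\in E_{\mathrm n}$,

$$\lambda\Big\{z:|u(z)|\ge n\sup_{\mathbb S\setminus\mathcal C}|u|\Big\}\ge c\rho^d. \tag{C.7}$$

Call two narrow heads *neighbors* if their centers are within $O(\rho)$ of each other. Their norms $|\cdot|_{\mu_h,\rho}$ are then equivalent. Put neighbors in the same class if $|a_h-a_{h'}|_{\mu_h,\rho}$ is bounded. We may assume that this quantity tends to infinity for the other pairs of neighbors.

Decompose a nonzero $u$ by classes, omitting zero terms:

$$u=\sum_ju_j,\qquad u_j(z)=A_je^{\langle a_j,z\rangle-\kappa_j}v_j(z).$$

Here $a_j$ represents class $j$, $A_j>0$, and $\max|v_j|=1$ on the cap of radius $\rho$ around $\mu_j$. Lemma B.4(a) and (b) apply to each $v_j$.

Put $\Lambda_j=\kappa_j\rho^2\ge n^{2c}$ and $M=\max_jA_je^{-\Lambda_j}$, attained at $j=1$, say. If $t=\operatorname{dist}(z,\mu_j)/\rho\ge3$, then for large $n$

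$$|u_j(z)|\le A_j\exp\{-2\Lambda_jt^2/\pi^2+C(1+t^2)\}\le A_je^{-3\Lambda_j/2}\le Mn^{-2}. \tag{C.8}$$

Thus $|u|\le HMn^{-2}$ outside $\mathcal C$.

Let $Z$ be uniform on the cap of radius $\rho$ around $\mu_1$. Classes that are not neighbors of class 1 satisfy (C.8) at $Z$. For the others, $\log|v_j(Z)|$ is tight, because the zero set of a nonzero analytic function is null. For two distinct such classes,

$$\log\frac{|u_j(Z)|}{|u_{j'}(Z)|}=\text{constant}+\langle a_j-a_{j'},Z-\mu_1\rangle+O_P(1).$$

Divide the middle term by $|a_j-a_{j'}|_{\mu_1,\rho}\to\infty$. It then converges in law to a nonconstant polynomial of a uniform point in the unit ball, and this law has no atoms. Whatever the constant is, the ratio therefore lies in $[1/(2H),2H]$ with probability tending to zero.

With probability tending to one, the sum of the neighboring terms thus has absolute value at least

$$\tfrac12|u_1(Z)|\ge\tfrac12Me^{\Lambda_1/2}|v_1(Z)|\ge2M .$$

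Then $|u(Z)|\ge M$, which proves (C.7).

### Step 4. Lower bound on the error in approximating a point mass

For a signed measure $\nu$ on $\mathbb S$, let $\|\nu\|_*$ be the supremum of $\int g\,d\nu$ over smooth $g$ with $\|g\|_m\le1$. We claim that

$$\inf_{u\in E_{\mathrm w},\,\alpha}\Big\{\Big\|\delta_x-u\lambda-\sum_h\alpha_h\delta_{\mu_h}\Big\|_*+\frac{\|u\|_{L^2}}{\sqrt n}+r^{2H}\sum_h|\alpha_h|\Big\}\gtrsim r^{2H}, \tag{C.9}$$

where $h$ ranges over the narrow heads.

Suppose otherwise, and let $\nu$ denote the measure in (C.9) for nearly optimal $u=\sum_ju_j$ and $\alpha$. By (C.5) and $\sqrt n\,r^{2H}=r^{-d/2}$,

$$\|\nu\|_*=o(r^{2H}),\qquad \|u_j\|_{L^2}=o(r^{-d/2}),\qquad \alpha_h=o(1). \tag{C.10}$$

Apart from the global term, split $\nu$ into nonzero *pieces* $\nu_j$. A local group gives the piece $-u_j\lambda$, with width $w_j$ and weight $k_j$. Each distinct atom gives a piece of width zero and weight one. The atom at $x$, called piece 0, has mass $1+o(1)$. The total weight is at most $H+1$.

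Consider the pieces whose centers tend to one point $\mu$. Transfer them to $\mathbb R^d$ by $\operatorname{Exp}_\mu^{-1}$, and let $z_j\to0$ be their transferred centers. Define

$$\mathcal T=\big\{\psi\in C^{2H+1}(\mathbb R^d):|\partial^{\boldsymbol i}\psi(y)|\le(1+|y|)^{2H+1}\text{ for }|\boldsymbol i|\le2H+1\big\},$$

$$\|\nu'\|_{z,\ell}=\sup_{\psi\in\mathcal T}\Big|\int\psi\Big(\frac{y-z}\ell\Big)\,d\nu'(y)\Big|.$$

Say that a sequence $\nu'$ has a *$k$-profile* in the frame $(z,\ell)$ if its normalized moments

$$M_{\boldsymbol i}=\|\nu'\|_{z,\ell}^{-1}\int\Big(\frac{y-z}\ell\Big)^{\boldsymbol i}d\nu'(y),\qquad|\boldsymbol i|\le2H,$$

converge to those of a Gaussian sum of weight $k$. An atom has a 1-profile at its center at every scale. By (C.3) and (C.4), a local piece has a $k_j$-profile in $(z_j,w_j)$, with the single node $(0,1)$. Frames with $\ell'\asymp\ell$ and $|z'-z|=O(\ell)$ give equivalent norms, and profiles that differ by a translation, a dilation, and a constant factor.

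We use two operations, always with total weight $k\le H+1$.

*Enlarging the frame.* Suppose that $\nu'$ has a $k$-profile in $(z,\ell)$, and that $\varepsilon=\ell/\ell'\to0$. For $\psi\in\mathcal T$, the Taylor remainder of $\psi(\varepsilon y)$ after degree $2k-2$ belongs to $C\varepsilon^{2k-1}\mathcal T$. This follows from Taylor's theorem for $\varepsilon|y|\le1$, and from the growth bound defining $\mathcal T$ otherwise. Hence, uniformly over $\mathcal T$,

$$\int\psi\Big(\frac{y-z}{\ell'}\Big)d\nu'=\|\nu'\|_{z,\ell}\Big\{\sum_{|\boldsymbol i|\le2k-2}\frac{\varepsilon^{|\boldsymbol i|}M_{\boldsymbol i}}{\boldsymbol i!}\,\partial^{\boldsymbol i}\psi(0)+O(\varepsilon^{2k-1})\Big\}.$$

By Lemma B.1, the largest coefficient in the sum is at least $c\varepsilon^{2k-2}$. Therefore

$$\|\nu'\|_{z,\ell'}\gtrsim(\ell/\ell')^{2H}\|\nu'\|_{z,\ell}. \tag{C.11}$$

Moreover, the normalized measure in $(z,\ell')$ converges, uniformly over $\mathcal T$, to $P(\partial)\delta_0$ with $P\ne0$ and $\deg P\le2k-2$. This is again a $k$-profile.

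*Adding measures.* Suppose that several measures have profiles in one frame, with disjoint sets of nodes. Divide their sum by the largest of their norms. Its moments converge to those of a Gaussian sum whose weight is the sum of the weights. By Lemma B.1, one of these moments is nonzero. Thus the sum has a profile, and its norm has the order of the largest norm.

For a nonempty set $I$ of pieces, let $\nu_I$ be their sum and $k_I$ their total weight. Let $\ell_I$ be the maximum of their widths and of the distances between their centers. We show by induction on $|I|$ that

$$\nu_I\text{ has a }k_I\text{-profile in }(z_j,\ell)\quad\text{whenever }j\in I\text{ and }\ell_I=O(\ell). \tag{C.12}$$

Single pieces were treated above. For $|I|\ge2$, fix a center $z$ of $I$, and partition $I$ according to the limit of $\big((z_j-z)/\ell_I,\,w_j^2/\ell_I^2\big)$. A part with positive second coordinate is a single piece, by the definition of the groups. Any other part $I'$ has $\ell_{I'}=o(\ell_I)$. In particular, every part is smaller than $I$.

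By induction and enlargement, each part has a profile in $(z,\ell_I)$ whose only node is the limit defining that part. Adding the parts, and then enlarging the frame if necessary, proves (C.12). It also shows that

$$\|\nu_I\|_{z,\ell_I}\gtrsim\|\nu_{I'}\|_{z,\ell_I}\qquad\text{for each part }I'. \tag{C.13}$$

Now take $\mu=x$, so that $z_0=0$. We show by a second induction that

$$\|\nu_I\|_{0,\ell}\gtrsim\min\{1,(r/\ell)^{2H}\}\qquad\text{if }0\in I\text{ and }\ell_I=O(\ell). \tag{C.14}$$

Fix a smooth compactly supported $\psi$ with $\psi(0)=1$. By (C.10) and the Cauchy–Schwarz inequality, $\int\psi(y/r)\,d\nu_I=1+o(1)$. This proves (C.14) for $\ell=O(r)$.

Let $\ell/r\to\infty$. If $\ell_I=O(r)$, apply (C.11) from scale $r$ to scale $\ell$. Otherwise, apply the induction hypothesis at scale $\ell_I$ to the part containing piece 0, then (C.13), and then (C.11) if $\ell/\ell_I\to\infty$. This proves (C.14).

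Finally, for each limiting center $\mu$, sum its pieces and enlarge the frame to $\ell=1$. The normalized sum converges to a nonzero distribution supported at $\mu$. This convergence holds on $\mathbb S$, since $g\circ\operatorname{Exp}_\mu$ has bounded derivatives for every smooth $g$. The normalized global term, if present, converges to a nonzero continuous density.

Let $A$ be the largest of the normalizing factors. By (C.14), $A\gtrsim r^{2H}$. The limits just described are linearly independent, so $\nu/A$ converges to a nonzero distribution. Testing it against a fixed smooth function gives $\|\nu\|_*\gtrsim r^{2H}$. This contradicts (C.10) and proves (C.9).

### Step 5. Construction of the function $g$

Let $\Pi_{\mathrm w}$ be the orthogonal projection of $L^2(\lambda)$ onto $E_{\mathrm w}$. The closure of

$$\big\{\big(g(x),\Pi_{\mathrm w}g,(g(\mu_h))_h\big):g\text{ smooth},\ \|g\|_m\le1\big\}$$

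is a finite-dimensional compact convex set. The minimax theorem thus permits interchanging the infimum in (C.9) with the supremum defining $\|\cdot\|_*$. We obtain smooth $g$ with

$$\|g\|_m\le1,\qquad g(x)\gtrsim r^{2H},\qquad\|\Pi_{\mathrm w}g\|_{L^2}\le\frac2{\sqrt n},\qquad|g(\mu_h)|\le2r^{2H}\ \text{ for narrow }h. \tag{C.15}$$

It remains to bound $|\Pi\boldsymbol g|$. Write $\|u\|_n$ for the Euclidean norm of $(u(X_i))_{i\le n}$, and $\|u\|_{\mathrm{out}}$ for that of its entries with $X_i\notin\mathcal C$.

Let $\{\phi_l\}$ be an orthonormal basis of $E_{\mathrm w}$. By (C.2), (C.6), and Chebyshev's inequality, the matrix $n^{-1}\sum_i\phi_l(X_i)\phi_{l'}(X_i)$ tends to the identity in probability. The same holds when the points in $\mathcal C$ are omitted. Thus, with probability tending to one,

$$\tfrac12\sqrt n\,\|u'\|_{L^2}\le\|u'\|_{\mathrm{out}}\le\|u'\|_n\le2\sqrt n\,\|u'\|_{L^2}\qquad\text{for all }u'\in E_{\mathrm w}. \tag{C.16}$$

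The sets $\{|u|\ge t\}$ with $u\in E_{\mathrm n}$ have VC dimension bounded in terms of $H$. By (C.2) and the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability tending to one, every such set of measure at least $c\rho^d$ contains a sample point. Then (C.7) gives

$$\sup_{\mathbb S\setminus\mathcal C}|u''|\le\|u''\|_n/n\qquad\text{for all }u''\in E_{\mathrm n}. \tag{C.17}$$

On these events, let $u=u'+u''$ with $u'\in E_{\mathrm w}$ and $u''\in E_{\mathrm n}$. We have

$$\tfrac12\sqrt n\,\|u'\|_{L^2}\le\|u\|_n+n^{-1/2}\|u''\|_n,\qquad \|u''\|_n\le\|u\|_n+2\sqrt n\,\|u'\|_{L^2}.$$

Hence $\sqrt n\,\|u'\|_{L^2}+\|u''\|_n\le C\|u\|_n$ for large $n$. The Cauchy–Schwarz inequality and (C.17) now yield

$$\Big|\sum_iu(X_i)g(X_i)\Big|\le C\|u\|_n\,(Z_1+Z_2+1),$$

where

$$Z_1^2=\frac1n\sum_l\Big\{\sum_i\phi_l(X_i)g(X_i)\Big\}^2,\qquad Z_2^2=\sum_{i:X_i\in\mathcal C}g(X_i)^2 .$$

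Since $g$ is bounded and Lipschitz, (C.2) and (C.15) give

$$\mathrm E[Z_1^2]\le n\|\Pi_{\mathrm w}g\|_{L^2}^2+H\le H+4,\qquad \mathrm E[Z_2^2]\le Cn\rho^d(r^{4H}+\rho^2)\le C .$$

Taking the supremum over $u$ with $\|u\|_n\le1$ shows that $|\Pi\boldsymbol g|=O_P(1)$. This proves (C.1) and Proposition 1. ∎
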